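# A Telescoping Proof of the Iteration Bound for the Optimized Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Franc and Sonnenburg (2008) that their linear Support Vector Machine (SVM) solver OCAS reaches precision $\varepsilon$ within $\max\{2C/\varepsilon,\ 8C^3Q^2/\varepsilon^2\}$ iterations. Earlier proofs show that every iteration makes a guaranteed amount of progress. We omit this step and add up the gaps of all iterations instead. The sum telescopes, and the Cauchy–Schwarz inequality gives the bound with its exact constants. The proof needs no dual problem, no step-size optimization, no bound on the iterates and no recurrence.

## 1. Introduction

Cutting plane methods suit large training sets because their number of iterations can be bounded independently of the number of examples. Given examples $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_m,y_m)\in\mathbb R^n\times\{-1,+1\}$ and a constant $C>0$, they train a linear SVM by minimizing

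$$F(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+CR(\boldsymbol w),\qquad R(\boldsymbol w)=\frac1m\sum_{i=1}^m\max\{0,\,1-y_i\langle\boldsymbol w,\boldsymbol x_i\rangle\}.\tag{1}$$

The standard Cutting Plane Algorithm (CPA) minimizes a lower model of $F$ and then refines the model at its minimizer. OCAS (Franc & Sonnenburg, 2008) adds a line-search and refines the model near the best point found. The known convergence proofs for such methods are of two kinds.

**Dual proofs** bound the progress of one iteration by optimizing the dual of the model problem along a segment. Joachims (2006) obtained an $\mathcal O(1/\varepsilon^2)$ bound for CPA in this way, and the proof sketched by Franc and Sonnenburg (2008) follows his. Solving a recurrence for the gap improves the bound to $\mathcal O(1/\varepsilon)$, both for CPA (Smola et al., 2007) and for its line-search variants (Franc & Sonnenburg, 2009; Teo et al., 2010). Lacoste-Julien et al. (2013) simplified the analysis of CPA by reducing it to that of the Frank–Wolfe method on the dual.

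**Primal proofs** come from the literature on proximal bundle methods. The simplest one we know is that of Liang and Chen (2024, Section 3.1), which builds on Liang and Monteiro (2021). It bounds the gap by the length of the last step and deduces that the gap contracts in each iteration. This bound uses that the last cut was taken at the minimizer of the model, which in OCAS is generally not the case.

In this work we prove the OCAS bound without estimating the progress of any single iteration. Until the algorithm stops, each new plane lifts the model risk at the current minimizer by more than $\varepsilon/C$. The next minimizer must therefore have a higher model risk or lie some distance away. Over $T$ iterations the model risk rises by at most $1$, and the distance travelled is at most $\sqrt{2CT}$. These two limits give the two terms of the bound.

Section 2 fixes the notation for CPA. Section 3 states OCAS and proves the theorem. Section 4 compares the proof with earlier ones and credits its ingredients, and Section 5 concludes.

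## 2. Cutting Plane Algorithm

Let $Q=\max_i\|\boldsymbol x_i\|$. The *cutting plane* at a point $\boldsymbol w'$ is the affine function $\langle\boldsymbol a,\boldsymbol w\rangle+b$ with

$$\boldsymbol a=-\frac1m\sum_{i:\ y_i\langle\boldsymbol w',\boldsymbol x_i\rangle\le1}y_i\boldsymbol x_i,\qquad b=R(\boldsymbol w')-\langle\boldsymbol a,\boldsymbol w'\rangle.\tag{2}$$

The vector $\boldsymbol a$ is a subgradient of $R$ at $\boldsymbol w'$, so the plane lies below $R$ and touches it at $\boldsymbol w'$. Clearly $\|\boldsymbol a\|\le Q$.

Once $t$ planes have been collected, the *reduced problem* is

$$\boldsymbol w_t=\operatorname*{argmin}_{\boldsymbol w}F_t(\boldsymbol w),\qquad F_t(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+CR_t(\boldsymbol w),\tag{3}$$

where

$$R_t(\boldsymbol w)=\max\{0,\ \langle\boldsymbol a_1,\boldsymbol w\rangle+b_1,\ \dots,\ \langle\boldsymbol a_t,\boldsymbol w\rangle+b_t\}.$$

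Thus $F_t\le F_{t+1}\le F$. As a maximum of affine functions with slopes of norm at most $Q$, the function $R_t$ is convex and $Q$-Lipschitz. At the start, $R_0=0$, $\boldsymbol w_0=\boldsymbol 0$ and $F_0(\boldsymbol w_0)=0$. CPA takes plane number $t+1$ at $\boldsymbol w_t$.

## 3. The Iteration Bound for OCAS

OCAS also keeps a best point $\boldsymbol w_t^{\rm b}$ and takes the next plane between this point and $\boldsymbol w_t$, at a position set by a parameter $\lambda\in(0,1]$. Its stopping condition is

$$F(\boldsymbol w_t^{\rm b})-F_t(\boldsymbol w_t)\le\varepsilon.\tag{4}$$

**Algorithm 1** (OCAS; Franc & Sonnenburg, 2008). Start with no planes and $\boldsymbol w_{-1}^{\rm b}=\boldsymbol w_0^{\rm b}=\boldsymbol 0$. For $t=0,1,2,\dots$:

1. Solve (3) to obtain $\boldsymbol w_t$.
2. Let $\boldsymbol w_t^{\rm b}$ minimize $F$ on the ray $\{(1-k)\boldsymbol w_{t-1}^{\rm b}+k\boldsymbol w_t: k\ge0\}$.
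3. Add the plane $(\boldsymbol a_{t+1},b_{t+1})$ given by (2) at $\boldsymbol w_t^{\rm c}=(1-\lambda)\boldsymbol w_t^{\rm b}+\lambda\boldsymbol w_t$.
4. Stop if (4) holds.

Since $k=0$ is allowed, $F(\boldsymbol w_t^{\rm b})$ never increases and is at most $F(\boldsymbol 0)=C$. If $\varepsilon\ge C$, the starting point already satisfies (4) and no iteration is needed. Otherwise we count every pass through the loop as an iteration, including the first and the last.

**Theorem 1** (Franc & Sonnenburg, 2008). *Let $\varepsilon>0$, $C>0$ and $\lambda\in(0,1]$. On every training set, the number of iterations that Algorithm 1 needs to reach (4) is at most*

$$N=\max\left\{\frac{2C}{\varepsilon},\ \frac{8C^3Q^2}{\varepsilon^2}\right\}.$$

**Proof** Let $\varepsilon<C$, and write $L_t=F_t(\boldsymbol w_t)$ and $d_t=\|\boldsymbol w_{t+1}-\boldsymbol w_t\|$.

*The new plane.* The point $\boldsymbol w_t^{\rm c}$ lies on the ray searched in step 2, and the convex function $F_{t+1}\le F$ touches $F$ there. Hence

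$$F(\boldsymbol w_t^{\rm b})\le F(\boldsymbol w_t^{\rm c})=F_{t+1}(\boldsymbol w_t^{\rm c})\le(1-\lambda)F(\boldsymbol w_t^{\rm b})+\lambda F_{t+1}(\boldsymbol w_t).$$

As $\lambda>0$, this gives

$$F(\boldsymbol w_t^{\rm b})\le F_{t+1}(\boldsymbol w_t).\tag{5}$$

*The old planes.* The function $F_t(\boldsymbol w)-\frac12\|\boldsymbol w-\boldsymbol w_t\|^2$ is convex, being $CR_t$ plus an affine function. It has the same directional derivatives at $\boldsymbol w_t$ as $F_t$, so $\boldsymbol w_t$ minimizes it too. Evaluating it at $\boldsymbol w_{t+1}$ gives

$$\tfrac12d_t^2\le F_t(\boldsymbol w_{t+1})-L_t\le L_{t+1}-L_t.\tag{6}$$

*The sum.* Suppose that (4) fails for $t=0,\dots,T$. For $t<T$, inequality (5) and the Lipschitz property of $R_{t+1}$ give

$$\begin{aligned}\varepsilon<F_{t+1}(\boldsymbol w_t)-F_t(\boldsymbol w_t)&=CR_{t+1}(\boldsymbol w_t)-CR_t(\boldsymbol w_t)\\&\le CR_{t+1}(\boldsymbol w_{t+1})-CR_t(\boldsymbol w_t)+CQ\,d_t.\end{aligned}\tag{7}$$

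Both (6) and (7) telescope. The first gives $\sum_{t<T}d_t^2\le2L_T$. The second, with the Cauchy–Schwarz inequality, then gives

$$T\varepsilon\ \le\ CR_T(\boldsymbol w_T)+CQ\sum_{t<T}d_t\ \le\ L_T+CQ\sqrt{2TL_T}.\tag{8}$$

One of the last two terms is at least $T\varepsilon/2$. Also $L_T<F(\boldsymbol w_T^{\rm b})-\varepsilon\le C-\varepsilon$, because (4) fails at $T$. Therefore

$$T\le\max\left\{\frac{2L_T}{\varepsilon},\ \frac{8C^2Q^2L_T}{\varepsilon^2}\right\}=\frac{L_T}{C}\,N<N-\frac{\varepsilon N}{C}\le N-2.$$

So the algorithm stops. If $T$ is the last index at which (4) fails, it performs $T+2<N$ iterations. ∎

The proof uses only that $R$ is convex and nonnegative, that $R(\boldsymbol 0)\le1$, and that its subgradients have norm at most $Q$. From the line-search it needs only $F(\boldsymbol w_t^{\rm b})\le\min\{C,F(\boldsymbol w_t^{\rm c})\}$. The parameter $\lambda$ may change between iterations.

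### 3.1. The Sharper Rate

This subsection is not needed for Theorem 1. It shows that (5) and (6) also yield the known $\mathcal O(1/\varepsilon)$ rate without duality, at the price of a bound on the iterates and a recurrence. The argument adapts that of Liang and Chen (2024) to OCAS.

**Theorem 2** *If $Q>0$, the gap $\gamma_t=F(\boldsymbol w_t^{\rm b})-F_t(\boldsymbol w_t)$ of Algorithm 1 satisfies*

$$\gamma_t\le\frac{8C^2Q^2}{t+8CQ^2}.$$

**Proof** Evaluating the function used for (6) at $\boldsymbol 0$ gives $F_t(\boldsymbol 0)-\frac12\|\boldsymbol w_t\|^2\ge L_t$. Hence

$$\|\boldsymbol w_t\|^2\le CR_t(\boldsymbol 0)-CR_t(\boldsymbol w_t)\le CQ\|\boldsymbol w_t\|,$$

so $\|\boldsymbol w_t\|\le CQ$. Suppose that $\gamma_{t+1}>0$ and put $u=\gamma_{t+1}+\frac12d_t^2$. Then $u\le F(\boldsymbol w_t^{\rm b})-L_{t+1}+\frac12d_t^2$. By (6) this implies $u\le\gamma_t$, and by (5) it implies

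$$\begin{aligned}u&\le F_{t+1}(\boldsymbol w_t)-F_{t+1}(\boldsymbol w_{t+1})+\tfrac12d_t^2\\&=CR_{t+1}(\boldsymbol w_t)-CR_{t+1}(\boldsymbol w_{t+1})+\langle\boldsymbol w_t,\boldsymbol w_t-\boldsymbol w_{t+1}\rangle\le2CQ\,d_t.\end{aligned}$$

Consequently

$$\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\ \ge\ \frac1{\gamma_{t+1}}-\frac1u\ =\ \frac{d_t^2}{2u\gamma_{t+1}}\ \ge\ \frac{d_t^2}{2u^2}\ \ge\ \frac1{8C^2Q^2}.$$

The gaps are nonnegative and nonincreasing, and $\gamma_0=C$. Summing proves the claim when $\gamma_t>0$, and it is trivial when $\gamma_t=0$. ∎

## 4. Comparison with Earlier Proofs

**What is borrowed.** Inequalities (5) and (6) are not new. Inequality (5) says that the OCAS plane cuts off the current reduced solution by at least the gap. It is the property that lets the CPA analysis carry over to line-search variants (Franc & Sonnenburg, 2008; 2009; Teo et al., 2010). Inequality (6) is the usual growth of a strongly convex function around its minimizer, and Liang and Chen (2024, Lemma 3.1) use it for CPA.

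Shifting from $\boldsymbol w_t$ to $\boldsymbol w_{t+1}$ to make a sum telescope is familiar from the analysis of follow-the-leader (Kalai & Vempala, 2005). Playing linear growth against square-root growth goes back to the perceptron bound (Novikoff, 1962). Our contribution is the argument (7)–(8), which we have not seen in earlier analyses of CPA or OCAS.

**Dual proofs.** After establishing that the new plane is violated, these proofs form the dual of (3) and invoke strong duality. They then restrict the dual to a segment, bound its slope and curvature there, and maximize a quadratic over the segment. The cases of an interior and an endpoint maximum give a lower bound on $L_{t+1}-L_t$, which is summed or fed into a recurrence. The Frank–Wolfe reduction delegates the corresponding estimates to the convergence theorem for that method. Here (6)–(8) replace all of these steps.

**Primal proofs.** For plain CPA the argument of Liang and Chen is already short. It consists of (6), the estimate $\gamma_{t+1}\le2CQ\,d_t$, a contraction of the gap and a bound on the first gap. Applied to OCAS, their estimate becomes $\gamma_{t+1}\le2CQ\|\boldsymbol w_{t+1}-\boldsymbol w_t^{\rm c}\|$, and (6) does not control this distance when $\lambda<1$.

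Section 3.1 repairs this by using (5) and bounding the iterates, which is needed because the regularizer is not globally Lipschitz. The proof of Theorem 1 avoids that bound, since (7) compares two models at the same point and the regularizer cancels. It also avoids the contraction step, since it sums (7) directly.

## 5. Conclusions

The iteration bound for OCAS follows from two convexity inequalities and a telescoping sum. The proof covers every $\lambda\in(0,1]$ and gives the original constants. It also explains the form of the bound: the term $2C/\varepsilon$ accounts for the rise of the model risk, and the term $8C^3Q^2/\varepsilon^2$ for the movement of the reduced solution.
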